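\documentclass[reqno]{amsart}
\usepackage{amssymb}

\newtheorem{theorem}{\bf Theorem}
\newtheorem{lemma}{\bf Lemma}
\newtheorem{proposition}{\bf Proposition}
\numberwithin{equation}{section}

\newcommand{\Lb}{\Lambda}
\newcommand{\lb}{\lambda}
\newcommand{\ga}{\gamma}
\newcommand{\de}{\delta}
\newcommand{\oo}{\infty}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}

\begin{document}

\title[STRONGEST NONLINEAR VECTOR MAXIMAL PRINCIPLES]
{STRONGEST NONLINEAR VECTOR MAXIMAL PRINCIPLES\\
AND MUSIELAK--ORLICZ SPACES}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine all perturbations depending on the distance for which a vector
maximal principle of Goepfert--Tammer--Z\u{a}linescu type holds over every
complete metric space. The value space is a Hilbert space with a normal cone,
or a Schatten class or doubling Musielak--Orlicz space with its natural order.
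In each case there is a strongest perturbation, up to linear terms and near the
origin. Conversely, a Banach lattice with a nontrivial upper estimate admits a
strongest perturbation only if it is lattice isomorphic to a doubling
Musielak--Orlicz space.
\end{abstract}

\maketitle

\section{Introduction}

Let $Y$ be a real Banach space and $K\ne\{0\}$ a convex cone in it. We write
$y_1\le y_2$ for $y_2-y_1\in K$, and denote by $K^+$ the set of continuous
linear functionals that are nonnegative on $K$. The cone is {\it normal} if,
for some constant $\nu$, $0\le y\le z$ implies $\|y\|\le\nu\|z\|$. A
{\it perturbation} is an arbitrary multifunction $\Lb$ from $]0,\oo[$ to $K$.
Empty values are allowed, and $(t,v)\in\Lb$ means $v\in\Lb(t)$. Given a metric
space $(X,d)$, we say that $(x',y')$ is a $\Lb$-{\it successor} of $(x,y)$ in
$X\times Y$ when
\begin{itemize}
\item[(a01)] $x'\ne x$ and $y-y'\in\Lb(d(x,x'))+K$.
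\end{itemize}
A nonempty set $A\subseteq X\times Y$ is {\it admissible} if it satisfies two
customary conditions, neither of which involves $\Lb$:
\begin{itemize}
\item[(a02)] (quasi-boundedness) $A\subseteq X\times(B+K)$ for some bounded
$B\subseteq Y$;
\item[(a03)] if $(x_n,y_n)\in A$, $x_n\to x$ and $(y_n)$ is decreasing, then
there is $y$ with $(x,y)\in A$ and $y\le y_n$ for all $n$.
\end{itemize}
We call $\Lb$ {\it variational} if it yields a maximal principle:
\begin{itemize}
\item[(a04)] for every complete metric space $X$, every admissible
$A\subseteq X\times Y$ contains a point with no $\Lb$-successor in $A$.
\end{itemize}

The model result is the following vector form of Ekeland's principle \cite{E}.
Goepfert, Tammer and Z\u{a}linescu \cite{GTZ} proved it for sets bounded below.
For quasi-bounded sets, see Bao and Mordukhovich \cite{BM} and Tammer and
Z\u{a}linescu \cite{TZ}.

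\begin{theorem}\label{t1}
If $K$ is closed and $k^0\in K\setminus(-K)$, then $\Lb(t)=tk^0$ is variational.
\end{theorem}

Turinici \cite{T10} took up the question of how far $\Lb$ may depart from
linearity. He obtained maximal principles for strictly increasing sub-additive
maps $\Lb$, and attached a super-additive gauge function to each such map.
Set-valued perturbations $F(x,x')$, which need not depend on the distance alone,
are treated by Guti\'errez, Jim\'enez and Novo \cite{GJN}, Tammer and
Z\u{a}linescu \cite{TZ}, Qiu \cite{Q}, and Hamel and Z\u{a}linescu \cite{HZ}.
These works give sufficient conditions, under a triangle inequality for $F$.
Without such an inequality, the case $Y=\R$ is Kirk's problem on Caristi's
theorem. There $\Lb(t)=t^p$ fails for $p>1$; see Bae and Park \cite{BP} and
Khamsi \cite{Kh}.

Our purpose is to list all variational perturbations, and to decide when one of
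them accounts for the others. Say that a function $q:K\to[0,\oo]$
{\it dominates} $\Lb$ if there are $y^*\in K^+$ and $C,r>0$ with
\begin{itemize}
\item[(a05)] $t\le y^*(v)+Cq(v)$, whenever $(t,v)\in\Lb$ and $\|v\|\le r$.
\end{itemize}
Domination by $q=0$ is linear scalarization of the small steps. A variational
perturbation is {\it strongest} if its gauge function (Section 3) dominates
every variational perturbation.

Sections 2 and 3 contain the preliminaries. In Section 4 we prove that, for the
positive cone of $L^p$ with $1\le p<\oo$, $\Lb$ is variational if and only if
$$
\min\{t,1\}\le y^*(v)+C\|v\|^p\qquad\text{for all }(t,v)\in\Lb,
$$
with some $y^*\in K^+$ and $C>0$. The same holds in the Schatten class $S_p$
and, with $p=2$, for every normal cone of a Hilbert space. In a doubling
Musielak--Orlicz space, the modular replaces $\|v\|^p$. No monotonicity,
sub-additivity, convexity or continuity of $\Lb$ is assumed. Section 5 gives a
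converse: among Banach lattices with a nontrivial upper estimate, the existence
of a strongest perturbation characterizes the doubling Musielak--Orlicz spaces,
up to lattice isomorphism. In Section 6 we show that, for a normal cone, $q=0$
dominates every variational perturbation exactly when the cone has a bounded
base. We also describe the increasing single-valued variational maps for an
arbitrary cone.

\section{Ordering and separation principles}

{\bf (A)} We use the following version of the Brezis--Browder principle
\cite{BB}, due to Turinici \cite{T89}; see also \cite[Proposition 3]{T10}. A
{\it semimetric} satisfies the axioms of a metric, except that distinct points
may have distance zero.

\begin{proposition}\label{p1}
Let $(S,\preceq)$ be a quasi-ordered set with a semimetric $e$. Suppose that
every ascending sequence is $e$-Cauchy and has an upper bound. Then for each
$u\in S$ there is $v\in S$ such that $u\preceq v$, and $e(v,w)=0$ whenever
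$v\preceq w$.
\end{proposition}

{\bf (B)} For $y\in Y$ and $r>0$, put
\begin{itemize}
\item[(b01)] $\pi(y)=\inf\{\|z\|;\ z\ge y\}$,\qquad
$K_r=\{v\in K;\ \|v\|\le r\}$.
\end{itemize}
The functional $\pi$ is sublinear and increasing, vanishes on $-K$, and is at
most the norm. Every $y^*\in K^+$ satisfies $y^*\le\|y^*\|\pi$. If $K$ is
normal, then $\|y\|\le\nu\pi(y)$ on $K$. If the norm is increasing on $K$, it
coincides with $\pi$ there. A series $\sum v_n$ with terms in $K$ will be called
{\it bounded} when $\sup_n\pi(v_1+\dots+v_n)<\oo$.

A linear functional below $C\pi$ belongs to $K^+$. Hence the Mazur--Orlicz
theorem \cite{MO} takes the following form.

\begin{proposition}\label{p2}
Let $(a_j,v_j)_{j\in J}$ be a family in $\R\times Y$, and let $C>0$. Suppose
that $\sum\lb_ja_j\le C\pi(\sum\lb_jv_j)$ for all finitely supported families
$\lb_j\ge0$. Then some $y^*\in K^+$ satisfies $y^*(v_j)\ge a_j$ for all $j$.
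\end{proposition}

\section{Gauge functions}

By a {\it gauge} we mean a super-additive function $g:K\to[0,\oo]$. Such a
function is increasing. The gauge of a perturbation $\Lb$ is
\begin{itemize}
\item[(c01)] $\ga(y)=\sup\{t_1+\dots+t_n;\ n\ge0,\ (t_i,v_i)\in\Lb,\
v_1+\dots+v_n\le y\}$.
\end{itemize}
For increasing sub-additive $\Lb$, this is the function attached to $(K,\Lb)$
in \cite{T10}. In the other direction, any $g:K\to[0,\oo]$ defines the
perturbation
$$
\Lb_g(t)=\{v\in K;\ t\le g(v)\}.
$$
The gauge of $\Lb_g$ is at least $g$, and equals $g$ when $g$ is super-additive.

The next statement is an elementary reduction to series. Its necessity part
follows the pattern of the scalar counterexamples in \cite{BP,Kh}.

\begin{proposition}\label{p3}
A perturbation $\Lb$ is variational if and only if
\begin{itemize}
\item[(c02)] $\sum t_n<\oo$, whenever $(t_n,v_n)\in\Lb$ and $\sum v_n$ is bounded.
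\end{itemize}
In this case its gauge $\ga$ has the following properties.

{\bf i)} Let $X$ be complete, $A\subseteq X\times Y$ admissible and
$(x_0,y_0)\in A$. Then some $(\bar x,\bar y)\in A$ with $\bar y\le y_0$ and
$d(x_0,\bar x)\le\ga(y_0-\bar y)$ has no $\Lb$-successor in $A$.

{\bf ii)} There is $r>0$ such that
\begin{gather}
\ga(y)\le1\quad\text{for }y\in K\text{ with }\pi(y)\le r,\label{301}\\
\ga(y)\le2\|y\|/r\quad\text{for }y\in K_r.\label{302}
\end{gather}
\end{proposition}

\begin{proof}
Suppose that a sequence $(t_n,v_n)$ violates (c02). Put $s_n=t_1+\dots+t_n$ and
$$
X=\{s_n;\ n\ge0\}\subseteq\R,\qquad A=\{(s_n,-v_1-\dots-v_n);\ n\ge0\}.
$$
Since $s_n\to\oo$, the space $X$ is complete and discrete. The set $A$ is the
graph of a function on $X$, so (a03) holds. The boundedness of $\sum v_n$ gives
(a02). Every point of $A$ has the next one as a successor, so $\Lb$ is not
variational.

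Now assume (c02). Then
\begin{equation}\label{303}
\sum\min\{1,\ga(z_n)\}<\oo\quad\text{for every bounded series }\sum z_n.
\end{equation}
Indeed, for each $n$ choose a finite family of pairs $(t_i,v_i)\in\Lb$ with
$\sum v_i\le z_n$ and $\sum t_i\ge\frac12\min\{1,\ga(z_n)\}$, and apply (c02) to
the concatenation of these families.

Quasi-order $A$ by letting $(x,y)\preceq(x',y')$ mean that $y'\le y$ and
$d(x,x')\le\ga(y-y')$. Let $((x_n,y_n))$ be ascending. By (a02), the series
$\sum(y_n-y_{n+1})$ is bounded. By \eqref{303}, $(x_n)$ is Cauchy, with a limit
$x$. Take $y$ as in (a03). For $m\ge n$,
$$
d(x_n,x_m)\le\ga(y_n-y_m)\le\ga(y_n-y).
$$
Letting $m\to\oo$ shows that $(x,y)$ is an upper bound of the sequence. Thus
Proposition \ref{p1} applies, with $e((x,y),(x',y'))=d(x,x')$. Since (a01)
implies $(x,y)\preceq(x',y')$ and $d(x,x')>0$, we obtain i). In particular,
$\Lb$ is variational.

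If \eqref{301} failed for every $r$, there would be $z_n\in K$ with
$\pi(z_n)\le2^{-n}$ and $\ga(z_n)>1$, contrary to \eqref{303}. Finally,
$n\ga(y)\le\ga(ny)\le1$ for every positive integer $n$ with $n\|y\|\le r$. This
gives \eqref{302}.
\end{proof}

\section{Main result (modular case)}

We consider three kinds of ordered spaces, each with a function $\rho:K\to\R_+$.
\begin{itemize}
\item[(d01)] $Y=L^M(\mu)$ is a {\it doubling Musielak--Orlicz space}, $K$ is its
positive cone, and $\rho$ is its modular.
\item[(d02)] $Y$ is a Hilbert space, $K$ is any normal cone, and $\rho(y)=\|y\|^2$.
\item[(d03)] $Y$ is the self-adjoint part of a Schatten class $S_p$ with
$1\le p<\oo$, $K$ is the cone of positive operators, and $\rho(y)=\|y\|^p$.
\end{itemize}
In (d01), $(\Omega,\mu)$ is a measure space, and
$M:\Omega\times\R_+\to\R_+$ is measurable in the first variable and convex in
the second. We require that $M(\omega,s)=0$ exactly when $s=0$, and that
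$M(\omega,2s)\le DM(\omega,s)$ for a constant $D\ge2$. The space consists of the
measurable functions $y$ with
$$
\rho(y):=\int M(\omega,|y(\omega)|)\,d\mu<\oo,
$$
and its unit ball is $\{\rho\le1\}$. This includes $L^p$ for $1\le p<\oo$, and
the variable exponent spaces with bounded exponent.

\begin{theorem}\label{t2}
Assume one of (d01)--(d03). A perturbation $\Lb$ is variational if and only if
there are $y^*\in K^+$ and $C>0$ such that
\begin{equation}\label{401}
\min\{t,1\}\le y^*(v)+C\rho(v)\qquad\text{for all }(t,v)\in\Lb.
\end{equation}
In particular, $\Lb_\rho$ is a strongest variational perturbation.
\end{theorem}

Condition (c02) controls only integer combinations of the values of $\Lb$,
whereas Proposition \ref{p2} needs real ones. We pass between the two by
randomized rounding (cf. Raghavan and Thompson \cite{RT}), and $\rho$ measures
the error. The resulting separation argument is in the spirit of Pietsch's
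domination theorem \cite{Pi}. The probabilistic estimates in the next lemma are
forms of Rosenthal's inequality \cite{Ro}; see Burkholder \cite{Bu} for doubling
functions and Junge and Xu \cite{JX} for operators.

\begin{lemma}\label{le1}
Under any of (d01)--(d03), the following hold.

{\bf i)} For sequences in $K$, $\rho(v_n)\to0$ if and only if $\|v_n\|\to0$.

{\bf ii)} $\sum\rho(v_n)<\oo$ for every bounded series $\sum v_n$.

{\bf iii)} For each $r>0$ there is $\de>0$ with this property. Let
$Z=\sum\theta_iv_i$ be a finite sum, where $v_i\in K$ and the $\theta_i$ are
independent $\{0,1\}$-valued random variables with means $\lb_i$. Then
\begin{equation}\label{402}
\pi(\E Z)+\sum\lb_i\rho(v_i)\le\de\quad\text{implies}\quad
\Prob(\pi(Z)>r)\le1/2.
\end{equation}
\end{lemma}

\begin{proof}[Proof of Lemma \ref{le1}]
{\it Case} (d01). Here $\pi$ is the norm on $K$. Convexity gives
$\rho(y)\le\|y\|$ for $\|y\|\le1$. Doubling shows that $\rho(y)\le D^{-j}$
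implies $\|y\|\le2^{-j}$, for $j\ge0$. This proves i). Moreover, $\rho$ is
super-additive on $K$ and bounded on bounded sets, which proves ii).

For iii), fix $\omega$ and omit it from the notation. Put $a_i=v_i(\omega)$,
$z=\sum\theta_ia_i$ and $b=\E z$. The function $\psi(s)=M(s)/s$, with
$\psi(0)=0$, is increasing and satisfies $\psi(2s)\le D\psi(s)$. The variable
$z_i=z-\theta_ia_i$ is independent of $\theta_i$, and $z_i\le z$. Hence
$$
\E M(z)=\sum\lb_ia_i\,\E\psi(z_i+a_i)\le Db\,\E\psi(z)+D\sum\lb_iM(a_i).
$$
Considering $z\ge2Db$ and $z<2Db$ separately, we get
$Db\,\psi(z)\le\frac12M(z)+\frac12M(2Db)$. Substitute this, rearrange and
integrate over $\Omega$:
$$
\E\rho(Z)\le\rho(2D\,\E Z)+2D\sum\lb_i\rho(v_i).
$$
Under the premise of \eqref{402}, the right side is at most $2D\de$, provided
$2D\de\le1$. Now iii) follows from i) and Markov's inequality.

{\it Case} (d02). Part i) is clear. With independent random signs
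$\varepsilon_i$, normality gives
$$
\sum_{i\le n}\|v_i\|^2=\E\Big\|\sum_{i\le n}\varepsilon_iv_i\Big\|^2
\le4\nu^2\pi\Big(\sum_{i\le n}v_i\Big)^2.
$$
This proves ii). Part iii) follows from $\pi(Z)\le\pi(\E Z)+\|Z-\E Z\|$ and
$\E\|Z-\E Z\|^2\le\sum\lb_i\|v_i\|^2$.

{\it Case} (d03). Again $\pi$ is the norm on $K$, and i) is clear. McCarthy's
inequality \cite{Mc} states that $\rho$ is super-additive on $K$, which gives
ii). Put
$$
N=(\E\|Z\|^p)^{1/p},\quad S=\Big(\sum\lb_i\|v_i\|^p\Big)^{1/p},\quad
Q=\Big(\E\Big\|\sum\varepsilon_i\theta_iv_i\Big\|^p\Big)^{1/p},
$$
with signs independent of the $\theta_i$. By symmetrization,
$N\le\|\E Z\|+2Q$. We use two standard facts \cite{PX}, in which $c$ depends
only on $p$. The quantity $(\E\|\sum\varepsilon_ia_i\|_p^p)^{1/p}$, for
self-adjoint $a_i$, is at most $c(\sum\|a_i\|_p^p)^{1/p}$ if $p\le2$, and at
most $c\|\sum a_i^2\|_{p/2}^{1/2}$ if $p>2$.

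For $p\le2$ we get $Q\le cS$ at once. For $p>2$ and $a_i\ge0$, write
$\sum a_i^2=V\,{\rm diag}(a_i)\,V^*$, where $V$ is the row $(a_i^{1/2})$. Since
$\|V\|_{2p}^2=\|\sum a_i\|_p$, H\"older's inequality gives
$$
\Big\|\sum a_i^2\Big\|_{p/2}\le\Big\|\sum a_i\Big\|_p
\Big(\sum\|a_i\|_p^p\Big)^{1/p}.
$$
Taking $a_i=\theta_iv_i$ and using the Cauchy--Schwarz inequality, we obtain
$Q\le c(NS)^{1/2}$. In both cases $N\le2\|\E Z\|+c'S$, with $c'$ depending only
on $p$. This proves iii).
\end{proof}

\begin{proof}[Proof of Theorem \ref{t2}]
Assume \eqref{401}. Let $(t_n,v_n)\in\Lb$, with $\sum v_n$ bounded. Then
$\sum y^*(v_n)$ converges, and so does $\sum\rho(v_n)$ by Lemma \ref{le1}. Thus
$\sum\min\{t_n,1\}<\oo$, which gives (c02). So $\Lb$ is variational.

Conversely, let $\Lb$ be variational, with gauge $\ga$. Take $r$ from
\eqref{301} and $\de$ from \eqref{402}, and put $C=4/\de$. We claim that, for
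all finite families $v_i\in K_r$ and $\lb_i\ge0$,
\begin{equation}\label{403}
\sum\lb_i\ga(v_i)\le C\pi\Big(\sum\lb_iv_i\Big)+C\sum\lb_i\rho(v_i).
\end{equation}
Both sides are positively homogeneous in $(\lb_i)$, so we may assume that the
left side equals $4$. By repeating vectors and splitting their coefficients, we
may also assume that all $\lb_i\le1$. Define $Z$ as in Lemma \ref{le1}, and put
$T=\sum\theta_i\ga(v_i)$. Since $\ga(v_i)\le1$, the variable $T$ has mean $4$
and variance at most $4$. Chebyshev's inequality gives $\Prob(T>1)\ge5/9$.

By super-additivity, $T\le\ga(Z)$. Hence \eqref{301} gives
$\Prob(\pi(Z)>r)\ge5/9$, and the premise of \eqref{402} must fail. This proves
\eqref{403}.

Apply Proposition \ref{p2} to the pairs $(\ga(v)-C\rho(v),v)$ with $v\in K_r$.
It provides $y^*\in K^+$ with $\ga\le y^*+C\rho$ on $K_r$. Since $t\le\ga(v)$
for $(t,v)\in\Lb$, \eqref{401} holds when $\|v\|\le r$. Outside $K_r$, the
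function $\rho$ is bounded away from zero. So \eqref{401} holds everywhere after
$C$ is enlarged.

Finally, $\Lb_\rho$ satisfies \eqref{401}, and its gauge is at least $\rho$. The
right side of \eqref{401} is less than $1$ for small $v$, so \eqref{401} implies
(a05) with $q=\rho$. Thus $\Lb_\rho$ is strongest.
\end{proof}

Under (d01), the theorem supplies an explicit scalar potential for every
variational perturbation. Put
$$
\Phi(y)=y^*(y)+CD\int{\rm sgn}(y(\omega))\,M(\omega,|y(\omega)|)\,d\mu.
$$
An interval of length $s$ contains an interval of length $s/2$ lying on one side
of zero. So the odd extension of $M(\omega,\cdot)$ increases over it by at least
$M(\omega,s/2)\ge M(\omega,s)/D$. Consequently, (a01) implies
$\min\{1,d(x,x')\}\le\Phi(y)-\Phi(y')$.

\section{A converse (lattice case)}

We now ask which spaces have a strongest perturbation. A Banach lattice has a
{\it nontrivial upper estimate} if there are $1<p<\oo$ and $U\ge1$ such that
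\begin{itemize}
\item[(e01)] $\|\sum u_i\|\le U(\sum\|u_i\|^p)^{1/p}$, for all finite disjoint
families $(u_i)$.
\end{itemize}
Every uniformly convex Banach lattice has this property \cite[Section 1.f]{LT}.

\begin{theorem}\label{t3}
Let $Y$ be a Banach lattice satisfying (e01), and let $K$ be its positive cone.
A strongest variational perturbation exists if and only if $Y$ is lattice
isomorphic to a doubling Musielak--Orlicz space.
\end{theorem}

Two auxiliary facts are needed. They hold for any normal cone, and will be used
again in Section 6.

\begin{lemma}\label{le2}
Let $K$ be normal, and let $q:K\to[0,\oo]$. Suppose that for every large integer
$m$ there is an integer $k_m\ge1$ such that, for each $\eta>0$, some finite set
$W\subseteq K$ satisfies
\begin{itemize}
\item[(e02)] $\pi(w)\le1/m$ and $q(w)\le\eta$, for all $w\in W$;
\item[(e03)] $\pi(w_1+\dots+w_{k_m})\ge m$, for all $w_i\in W$ (repetitions
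allowed);
\item[(e04)] $\pi(\bar w)\le\eta$, for some convex combination $\bar w$ of
points of $W$.
\end{itemize}
Then there is a continuous map $\Lb:\R_+\to K$, with $\Lb(0)=0$, which is
variational and is not dominated by $q$.
\end{lemma}

\begin{proof}[Proof of Lemma \ref{le2}]
Choose $0<t_m\le2^{-m}/k_m$ with $2t_{m+1}<t_m$, and let $W_m$ correspond to
$\eta=t_m/m$. Fix $k^0\in K$ with $\pi(k^0)=1$. On $[t_m,2t_m]$, let $\Lb$ trace
a polygonal line from $t_mk^0$ to $2t_mk^0$ whose intermediate vertices are the
points of $W_m$. Elsewhere, put $\Lb(t)=tk^0$. By (e02) and normality, $\Lb$ is
continuous at zero as well.

A point of a segment in $K$ majorizes half of one of its endpoints. Hence each
$t>0$ falls under one of two alternatives:
$$
\Lb(t)\ge tk^0/4,\qquad\text{or}\qquad
t\in[t_m,2t_m]\text{ and }\Lb(t)\ge w/2\text{ for some }w\in W_m.
$$
Suppose that $\pi$ is at most $R$ on the partial sums of $\sum\Lb(s_n)$. The
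$s_n$ falling under the first alternative have sum at most $4R$. For a given
$m$, only finitely many $s_n$ fall under the second, because $W_m$ is finite and
$\pi>0$ on it by (e03). If $m>2R$, there are fewer than $k_m$ of them, again by
(e03). Since $\sum k_mt_m<\oo$, we get $\sum s_n<\oo$. So $\Lb$ is variational.

If (a05) held, then for large $m$ we would have $t_m\le y^*(w)+Ct_m/m$ for all
$w\in W_m$. By (e04), $t_m\le(\|y^*\|+C)t_m/m$. This is false for large $m$.
\end{proof}

For a normal cone, consider the increasing sequence
\begin{itemize}
\item[(e05)] $a(k)=\inf\{\pi(u_1+\dots+u_k);\ u_i\in K,\ \pi(u_i)=1\}$.
\end{itemize}

\begin{lemma}\label{le3}
Let $K$ be normal, and let $(a(k))$ be bounded. Then Lemma \ref{le2} applies to
the gauge $q$ of any variational perturbation. In particular, no strongest
perturbation exists.
\end{lemma}

\begin{proof}[Proof of Lemma \ref{le3}]
Take an integer $N>\sup a(k)$, and take $r$ from \eqref{301} for $q$. Let
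$m\ge1/r$ and $k=k_m=m^2N$. Given $\eta>0$, choose integers
$n\ge\max\{k,k/\eta\}$ and $J\ge1/\eta$. Let $F$ range over the $k$-element
subsets of $\{1,\dots,n\}$, and let $1\le i\le J$. There are $u_{i,F}\in K$ with
$\pi(u_{i,F})=1$ and $\pi(\sum_{i,F}u_{i,F})\le N$. Put
$$
w_{i,j}=\frac1{mN}\sum_{F\ni j}u_{i,F},\qquad W^i=\{w_{i,1},\dots,w_{i,n}\}.
$$
Then $\pi(w_{i,j})\le1/m$. Any $k$ indices lie in a common set $F$. So a sum of
$k$ points of $W^i$ majorizes some $mu_{i,F}$, which gives (e03). Also,
$\pi(n^{-1}\sum_jw_{i,j})\le k/(mn)\le\eta$, which gives (e04).

For each $i$, let $w^i$ maximize $q$ on $W^i$. We have
$\pi(\sum_iw^i)\le1/m\le r$, and therefore $\sum_iq(w^i)\le q(\sum_iw^i)\le1$.
Thus $q(w^i)\le1/J\le\eta$ for some $i$. For this $i$, the set $W^i$ satisfies
(e02) as well.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t3}]
All the notions involved are invariant under lattice isomorphisms, so
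sufficiency follows from Theorem \ref{t2}. For necessity, let $\ga_0$ be the
gauge of a strongest perturbation. Recall that $\pi$ is the norm on $K$.

\smallskip
{\bf Step 1: gauges bounded near zero.} By Lemma \ref{le3}, $a(k)\to\oo$. It
follows that every bounded series in $K$ converges. Otherwise it would have
infinitely many non-overlapping blocks of norm at least some $\varepsilon>0$,
and $\varepsilon a(k)$ would be bounded.

Let $g$ be a gauge that is bounded near zero. If $\sum v_n$ is bounded, its
remote blocks have small norm, so super-additivity gives $\sum t_n<\oo$ whenever
$0<t_n\le g(v_n)$. Thus $\Lb_g$ is variational, and it is dominated by $\ga_0$.
In other words,
\begin{equation}\label{501}
g\le y^*+C\ga_0\ \text{ on }K_r,\quad\text{for some }y^*\in K^+\text{ and }C,r>0.
\end{equation}

{\bf Step 2: a doubling gauge.} Choose $k_n$ with $a(k_n)>n$. Let $h_n$ be the
gauge of the perturbation $\{(1,u);\ u\in K,\ \|u\|\ge1/n\}$. Then $h_n\le k_n$
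on $K_1$. So the gauge $h=\sum2^{-n}h_n/k_n$ is at most $1$ on $K_1$, and it is
bounded away from zero outside each $K_r$.

Apply \eqref{501} to the gauge $y\mapsto\ga_0(2y)+h(y)$. With the resulting
$y^*$, $C$ and $r$, put $q_0=\ga_0+y^*$ and $D=\max\{C,3\}$. Then
$$
q_0(2y)+h(y)\le Dq_0(y)\qquad(y\in K_r).
$$
By \eqref{302}, we may decrease $r$ so that $q_0(y)\le C_0\|y\|$ on $K_r$, for
some $C_0$. Define a gauge on $K$ by
$$
q(y)=\sup\Big\{\sum_{i\le n}q_0(u_i);\ n\ge0,\ u_i\in K_r,\
\sum_{i\le n}u_i\le y\Big\}.
$$
Since $q_0$ is super-additive, $q=q_0$ on $K_r$. Halving each $u_i$ shows that
\begin{equation}\label{502}
q(2y)\le Dq(y)\qquad\text{for all }y\in K.
\end{equation}
Hence $q$ is finite, and bounded on bounded sets. It is increasing and satisfies
$h/D\le q\le C_0\|\cdot\|$ on $K_r$. Therefore
\begin{equation}\label{503}
q(y_n)\to0\quad\text{if and only if}\quad\|y_n\|\to0.
\end{equation}
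Also, \eqref{501} remains true with $q$ in place of $\ga_0$.

\smallskip
{\bf Step 3: uniform domination.} There is $m\ge1$ such that every gauge $g$
with $g\le1$ on $K_1$ satisfies
\begin{equation}\label{504}
g\le y^*+mq\ \text{ on }K_{1/m},\quad
\text{for some }y^*\in K^+\text{ with }\|y^*\|\le m.
\end{equation}
If not, choose such a gauge $g_n$ violating \eqref{504} for $m=4^n$, for each
$n\ge1$. The gauge $\sum2^{-n}g_n$ is at most $1$ on $K_1$. So it is at most
$y^*+Cq$ on some $K_s$, for some $y^*\in K^+$ and $C>0$. Then
$g_n\le2^ny^*+2^nCq$ on $K_s$, which contradicts the choice of $g_n$ for large
$n$.

\smallskip
{\bf Step 4: disjoint sums.} We claim that there is $\de>0$ such that, for
disjoint $v_1,\dots,v_n\in K$,
\begin{equation}\label{505}
\sum q(v_i)\le\de\quad\text{implies}\quad\Big\|\sum v_i\Big\|\le1.
\end{equation}
Put $J_0=(8mU)^{p/(p-1)}$, and take $L=2^j\ge2J_0$ with $j$ an integer. By
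\eqref{503}, we can choose $\de\le D^{-j}$ such that $q(v)\le\de$ implies
$\|v\|\le1/(mL)$.

Suppose that \eqref{505} fails. After discarding some terms, we have
$1<\|\sum v_i\|\le2$. Choose $z^*\in K^+$ with $\|z^*\|=1$ and
$\sum z^*(v_i)>1$. The vectors $w_i=Lv_i$ satisfy
$$
\|w_i\|\le\frac1m,\qquad\Big\|\sum w_i\Big\|\le2L,\qquad
\sum q(w_i)\le1,\qquad\sum z^*(w_i)>L.
$$
Call $u$ {\it heavy} if it is a sum of vectors $w_i$, repetitions allowed, with
$\|u\|\le1$ and $z^*(u)>1/(8m)$. Take a maximal family $u_1,\dots,u_J$ of heavy
vectors that use pairwise disjoint sets of indices; it may be empty. These
vectors are disjoint, so (e01) gives
$$
\frac J{8m}\le z^*\Big(\sum_lu_l\Big)\le UJ^{1/p}.
$$
Hence $J\le J_0$. Let $I$ be the set of unused indices. We have
$\sum_{i\notin I}z^*(w_i)\le\sum_lz^*(u_l)\le J_0\le L/2$, and so
$\sum_{i\in I}z^*(w_i)>L/2$.

Let $g$ be the gauge of the perturbation
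$$
\{(8m\,z^*(w_i),\,w_i);\ i\in I,\ z^*(w_i)>0\}.
$$
By maximality, no heavy vector uses only indices from $I$. Hence $g\le1$ on
$K_1$. By \eqref{504}, there is $y^*\in K^+$ with $\|y^*\|\le m$ and
$8m\,z^*(w_i)\le y^*(w_i)+mq(w_i)$ for all $i\in I$. Summing over $I$ gives
$4mL<2mL+m$. This is impossible, and \eqref{505} follows.

\smallskip
{\bf Step 5: the modular.} By Step 1, $Y$ is order continuous. The
representation theorem for such lattices \cite[1.a.9 and 1.b.14]{LT} identifies
$Y$ with an ideal of measurable functions on a direct sum $(\Omega,\mu)$ of
probability spaces $\Omega_\alpha$. Each indicator $1_{\Omega_\alpha}$ belongs
to $Y$, and each element of $Y$ vanishes outside countably many $\Omega_\alpha$.

For $y\in K$, let $\sigma(y)$ be the infimum of $\sum_iq(y1_{E_i})$ over all
finite measurable partitions $(E_i)$ of $\Omega$. These sums decrease under
refinement, so $\sigma(y)$ is their limit along the directed set of partitions.
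Consequently $\sigma$ is a gauge and is additive on disjoint elements. By
\eqref{502} and \eqref{505},
\begin{equation}\label{506}
\sigma\le q,\qquad2\sigma(y)\le\sigma(2y)\le D\sigma(y),\qquad
\sigma(y)<\de\ \Longrightarrow\ \|y\|\le1.
\end{equation}
In particular, $\sigma(y)=0$ forces $\|2^jy\|\le1$ for all $j\ge0$, and hence
$y=0$.

For $j\in\mathbb Z$, the set function $E\mapsto\sigma(2^j1_E)$ is finitely
additive on each $\Omega_\alpha$. It is countably additive by order continuity
and \eqref{503}, and it has the same null sets as $\mu$. Let $f_j$ be its
density, defined on each $\Omega_\alpha$ separately. After a change on a null
set, \eqref{506} gives $0<2f_j\le f_{j+1}\le Df_j<\oo$ everywhere. Put
$$
\psi(\omega,u)=2^{-j}f_j(\omega)\quad(2^j\le u<2^{j+1}),\qquad
M(\omega,s)=\int_0^s\psi(\omega,u)\,du.
$$
The function $\psi(\omega,\cdot)$ is positive and increasing, and
$2\psi(\omega,2u)\le D\psi(\omega,u)$. So $M$ meets the requirements of (d01).
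Let $\rho$ be its modular. For $2^j\le s<2^{j+1}$ and measurable
$E\subseteq\Omega_\alpha$,
$$
f_j/D\le f_{j-1}\le M(\cdot,s)\le2f_j,\qquad
\int_Ef_j\,d\mu\le\sigma(s1_E)\le D\int_Ef_j\,d\mu.
$$
It follows that
$$
\rho(y)/2\le\sigma(y)\le D^2\rho(y)
$$
for all nonnegative simple functions $y$ supported by finitely many
$\Omega_\alpha$. For these functions, $\|y\|\le1$ implies
$\rho(y)\le2\sup_{K_1}q$, and $\rho(y)<\de/D^2$ implies $\|y\|\le1$. Hence the
norms of $Y$ and $L^M$ are equivalent on them.

Every nonnegative element of either space is the increasing limit of a sequence
of such functions. In each space, the limit of such a sequence belongs to the
space exactly when the norms stay bounded, and its norm is then their supremum.
For $Y$ this follows from Step 1, and for $L^M$ from monotone convergence. Thus
$Y=L^M(\mu)$, with equivalent norms.
\end{proof}

Step 5 follows the usual route from an orthogonally additive functional to an
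integral. Compare Drewnowski and Orlicz \cite{DO}, and the lattice
characterizations of $L^p$ in \cite[Section 1.b]{LT}.

By Lemma \ref{le3}, the positive cones of $c_0$ and $C[0,1]$ have no strongest
perturbation. There are uniformly convex examples as well, because the lattice
$\ell_p(\ell_s)$, with $1\le p,s<\oo$ and $p\ne s$, is not lattice isomorphic to
a space as in (d01). To see this, suppose it had such a modular, with
$0<c\le\rho\le C$ on its unit sphere. In each row $i$, the $n$ disjoint vectors
$n^{-1/s}e_{ij}$, $j\le n$, have a sum of norm $1$. So one of them has
$\rho\le C/n$, and one has $\rho\ge c/n$. Selecting from $n$ different rows
gives two vectors of norm $n^{1/p-1/s}$, one with $\rho\le C$ and one with
$\rho\ge c$. As $n\to\oo$, the first is impossible if $p<s$, and the second if
$p>s$. By Theorem \ref{t3}, $\ell_p(\ell_s)$ has no strongest perturbation when
$p,s>1$ and $p\ne s$.

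Condition (e01) cannot be omitted. On the positive cone of $\ell_2(\ell_1)$,
taking row sums is a norm-preserving additive map into the positive cone of
$\ell_2$. So the conclusions of Lemma \ref{le1}, and hence of Theorem \ref{t2},
hold there with $\rho(y)=\|y\|^2$. This lattice has a strongest perturbation
without being of the form (d01).

\section{Further aspects}

It remains to decide when the nonlinear term in (a05) is needed. Recall that $K$
has a {\it bounded base} if some $y^*\in K^+$ satisfies $\|y\|\le y^*(y)$ on
$K$. In normed spaces these are the nuclear cones used by Isac and Tammer
\cite{IT}.

\begin{theorem}\label{t4}
For a normal cone $K$ in a Banach space, the following are equivalent:

{\bf i)} $K$ has a bounded base;

{\bf ii)} every variational perturbation is dominated by $0$;

{\bf iii)} every continuous variational map $\Lb:\R_+\to K$ with $\Lb(0)=0$ is
dominated by $0$.
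\end{theorem}

\begin{proof}
By \eqref{302}, i) implies ii), and ii) clearly implies iii). Assume that i)
fails. If $(a(k))$ is bounded, apply Lemma \ref{le3} to the empty perturbation,
whose gauge is $0$. This shows that iii) fails.

If $a(k)\to\oo$, choose $k_m$ with $a(k_m)\ge m^2$. For each $\eta>0$ there are
$u_1,\dots,u_n\in K$, with $\pi(u_i)=1$, having a convex combination at which
$\pi\le\eta$. Otherwise Proposition \ref{p2} would give $y^*\in K^+$ with
$y^*\ge\pi$ on $K$, and normality would give i). The set
$W=\{u_1/m,\dots,u_n/m\}$ satisfies (e02)--(e04) with $q=0$. By Lemma \ref{le2},
iii) fails.
\end{proof}

The single-valued maps produced here cannot be increasing, as the next result
shows.

\begin{theorem}\label{t5}
Let $K$ be any convex cone in a Banach space. An increasing single-valued map
$\Lb:\,]0,\oo[\,\to K$ is variational if and only if some $y^*\in K^+$ satisfies
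$y^*(\Lb(t))\ge\min\{t,1\}$ for all $t>0$.
\end{theorem}

\begin{proof}
The inequality implies (c02). Conversely, let $\Lb$ be variational, take $r$
from \eqref{301}, and put $v_j=\Lb(2^{-j})$ for $j\ge0$. Let $\lb_j\ge0$ be
finitely supported, with $\sum\lb_j2^{-j}=4$. Then
$$
\ga\Big(\sum\lb_jv_j\Big)\ge\sum\lfloor\lb_j\rfloor2^{-j}\ge2,
$$
and so $\pi(\sum\lb_jv_j)>r$. By homogeneity, Proposition \ref{p2} applies to
the pairs $(2^{-j},v_j)$, with $C=4/r$. It gives $z^*\in K^+$ with
$z^*(v_j)\ge2^{-j}$ for all $j$. Since $\Lb$ is increasing, $y^*=2z^*$ has the
required property.
\end{proof}

The increasing sub-additive maps of \cite{T10} satisfy
$2\Lb(t)\ge\min\{t,1\}\Lb(1)$. In a Banach space they are therefore variational
exactly when $\Lb(1)\notin-{\rm cl}(K)$, and one linear functional then
scalarizes them. By contrast, Theorems \ref{t2} and \ref{t4} show that the
strongest perturbation $\Lb_\rho$ of (d01)--(d03) is not dominated by $0$,
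unless $K$ has a bounded base.

Two problems are left open. The first is to describe all normal cones that admit
a strongest perturbation. The second is to find an explicit list of the
variational perturbations in spaces, such as $C[0,1]$, where no strongest one
exists.

\end{document}
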